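# The Limits of Multilabel Prediction with Optimally Chosen Spanning Trees of Max-Margin Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalized Markov network on $\ell$ binary labels has margin at most $4/\ell$. We ask how many spanning trees can replace a complete network of margin $\gamma$ when the trees and their weights are chosen with full knowledge of the distribution. The input features are fixed and include a constant. For $\gamma$ at least a polylogarithmic factor below $4/\ell$, and a 0/1 error between $1/\ell$ and $1/\ln^9\ell$, the worst-case answer is $\ell/2-\tilde\Theta(\gamma\ell^{3/2})$, up to rounding. Since $\lceil\ell/2\rceil$ trees cover the complete graph, the margin saves almost nothing. In the same range, the number of edges that can always be discarded is $\tilde\Theta(\min\{\gamma^2\ell^4,\gamma\ell^{5/2}\})$, again up to rounding.

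## 1 Introduction

A voting classifier with a large margin can be replaced by a small subset of its voters. Marchand, Su, Morvant, Rousu and Shawe-Taylor [1] carried this principle over to max-margin Markov networks [2]. They wrote the score of the complete output graph as an average over spanning trees, and proved that $\tilde O(\ell^2/\gamma^2)$ random trees keep a constant fraction of a margin $\gamma$. One may hope to do far better by choosing the trees from the data, retraining their weights, and asking only for correct predictions on most inputs. This paper determines how much these three freedoms can gain in the worst case.

We construct a distribution on binary multilabels whose margin is within a polylogarithmic factor of the largest possible. On it, every predictor with 0/1 error at most $1/\ln^9\ell$ must use all but $\ell^{3/2}$ of the $\binom\ell2$ edges. No bound is placed on the weights of that predictor. For each fixed $\alpha>0$, the same holds at margin $\ell^{-1-\alpha}$ with an error threshold independent of $\ell$. We also give a pruning procedure which, using a constant input feature, matches the lower bound up to polylogarithmic factors in the range stated in the abstract.

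We know of no earlier lower bound for the tree ensembles of [1]. Careful selection is known to beat independent sampling for voting classifiers [3] and for graph Laplacians [4]. Meshi et al. [5] proved that finding the best single tree is NP-hard, which concerns computation rather than existence. The closest existence results are those of Aharonov and Zhou [6] and of Basu, Brakensiek and Putterman [7]. They exhibit pairwise Hamiltonians, including classical ones, that need $\Omega(\ell^2)$ terms to preserve their ground space. In these quadratic examples each term is indispensable on its own. That cannot happen here once $\gamma>2/\binom\ell2$, because deleting the lightest edge moves every score by at most $1/\binom\ell2$. Our lower bound reaches margins almost $\ell$ times larger and lets the predictor make mistakes.

Several of our tools are borrowed. Constraining a parameter from both sides by a pair of examples comes from [8, 5]. The hashing is in the style of [9], the counting of sign patterns follows [10], and the scaling of a random vector into the cube follows [11, 12].

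## 2 Definitions and Assumptions

The output space is $\mathcal Y=\{-1,1\}^\ell$, and $G$ is the complete graph on the labels, with $|G|=\binom\ell2$ edges. Inputs $x$ lie in the unit ball of a Hilbert space, and $\varphi(x)=(1,x)/\sqrt2$. As in [1], the joint feature vector $\phi(x,y)$ has one block $\varphi(x)\otimes\psi(y_i,y_j)$ per edge. We take $\psi$ to be the indicator vector of the edge labeling divided by $\sqrt{|G|}$. The score and the margin of a predictor $\mathbf w$ are
$$F(\mathbf w,x,y)=\frac1{\sqrt{|G|}}\sum_{(i,j)\in G}\langle \mathbf w_{ij}(y_i,y_j),\varphi(x)\rangle,\qquad \Gamma(\mathbf w,x,y)=\min_{y'\ne y}\,[F(\mathbf w,x,y)-F(\mathbf w,x,y')].$$
Dividing $\varphi(x)$ by its norm changes no prediction and cannot reduce a positive margin. Our lower bound therefore also holds under the normalization $\|\phi\|=1$ of [1].

A distribution $\mathcal D$ *has margin* $\gamma$ if some unit-norm $\mathbf w$ satisfies $\Gamma(\mathbf w,x,y)\ge\gamma$ almost surely. The *error* of a predictor is $\Pr_{\mathcal D}[\Gamma(\mathbf w,x,y)\le0]$. This is the 0/1 loss with ties counted as mistakes, and it is at most the ramp loss bounded in [1]. A predictor *omits* $(i,j)$ if $\mathbf w_{ij}=0$.

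Any combination of tree scores is a predictor that omits the edges outside the trees. Conversely, suppose that $n$ trees cover the edges used by a unit-norm $\mathbf w$, and assign each edge to one tree containing it. This gives a unit-norm conical combination in the sense of [1], with score $\sqrt{\ell/(2n)}\,F(\mathbf w,x,y)$.

Throughout, $\ell$ exceeds a sufficiently large absolute constant, and $c,C,C_0,C_1$ are positive absolute constants. We write $d_H$ for the Hamming distance, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and trace norms.

*All proofs appear in the supplementary material that follows the references.*

## 3 Superposition of Optimally Chosen Spanning Trees

We first fix the scale on which a margin should be judged.

**Lemma 1.** *Every unit-norm predictor satisfies $\Gamma(\mathbf w,x,y)\le4/\ell$ for all $(x,y)$.*

The guarantee of [1] thus calls for at least order $\ell^4$ trees before it certifies a positive margin. With a free choice of edges, the relevant quantity is
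$$N(\ell,\gamma)=\min\{\gamma^2\ell^4,\ \gamma\ell^{5/2}\}.$$

**Theorem 2.** *Let $\mathcal D$ have margin $\gamma>0$, let $0<\epsilon<1$, and put $\bar\gamma=\gamma/\sqrt{\ln(8/\epsilon)}$. Some unit-norm predictor omits at least $\lfloor cN(\ell,\bar\gamma)\rfloor$ edges and has margin at least $c\gamma$ with probability at least $1-\epsilon$. Its remaining edges are covered by at most $\ell/2+1-c\bar\gamma\ell^{3/2}$ spanning trees.*

The procedure subsamples the edges at a few labels. It then uses the other edges to penalize the multilabels on which the sampling noise is large. Our main result says that no procedure does much better.

**Theorem 3.** *Let $\kappa$ be an even integer with $8\le\kappa\le\log_2\ell$, let $\Lambda=(\ell^{1/\kappa}\ln\ell)^C$, and let $0<\gamma\le1/(\Lambda\ell)$. There is a finitely supported distribution with margin $\gamma$ on which every predictor with error at most $c\kappa^{-8}$ omits at most $\Lambda N(\ell,\gamma)$ edges. This remains true if the predictor may also use node scores that are linear in $\varphi(x)$.*

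Let $n^*(\ell,\gamma,\epsilon)$ be the least $n$ such that every distribution with margin $\gamma$ admits a combination of $n$ spanning trees with error at most $\epsilon$.

**Corollary 4.** *If $0<\gamma\le1/(\ell\ln^C\ell)$ and $1/\ell\le\epsilon\le1/\ln^9\ell$, then*
$$\frac\ell2-\gamma\ell^{3/2}\ln^C\ell\ \le\ n^*(\ell,\gamma,\epsilon)\ \le\ \frac\ell2+1-\frac{c\,\gamma\ell^{3/2}}{\sqrt{\ln\ell}}.$$
*Moreover, for each $\alpha>0$ there is $\epsilon_\alpha>0$ such that $n^*(\ell,\gamma,\epsilon_\alpha)\ge\ell/2-\gamma\ell^{3/2+\alpha}$ whenever $0<\gamma\le\ell^{-1-\alpha}$ and $\ell$ is large in terms of $\alpha$.*

Theorem 3 applies to every output graph. A graph of treewidth $\tau$ misses at least $\binom{\ell-\tau}2$ edges, and $\Lambda N(\ell,\gamma)\le\ell^{3/2}$. Hence any predictor that meets the error threshold has treewidth at least $\ell-2\ell^{3/4}$.

## 4 A Large-Margin Distribution That Needs Almost Every Edge

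Fix $\kappa$ and put $\beta=\ell^{1/\kappa}\ln\ell$. We write $X\lesssim Y$ for $X\le\beta^{O(1)}Y$, with an absolute exponent. The construction has a parameter $0<\eta\le1/2$, and we set $t=\eta\ell$. Our bounds are uniform in $\eta$.

### 4.1 Patterns

We would like to probe a predictor at pseudorandom multilabels. To keep the margin large, we instead use sign vectors taken from a space of small dimension, and recover the pseudorandom multilabels from them by linear algebra.

Let $k=\kappa^2$, and let $p$ be a prime between $\max(k,\ell^{1/\kappa})$ and twice that number. Give the labels $i\in[\ell]$ distinct polynomials $g_i$ of degree less than $\kappa$ over $\mathbb F_p$. A *seed* is a uniformly random table $\sigma\in\{0,1\}^{[k]\times\mathbb F_p}$. It defines
$$n_i=\sum_{j=1}^k\sigma(j,g_i(j)),\qquad \chi_i=(-1)^{n_i}.$$
The *fields* of the seed are the vectors
$$h=\pm\big((2n_i-2\theta+1)(2n_i-2\theta'+1)\big)_{i\in[\ell]}\qquad\text{for integers }0\le\theta\le\theta'\le k+1.$$
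Its *patterns* are the vectors $\operatorname{sign}h$. We list patterns with multiplicity, each with its field. There are at most $2k^2$ of them, and $1\le|h_i|\le9k^2$.

Put $q=k^2p^2$. Expanding the product shows that each field is a combination, with coefficients $O(k^2)$, of the $q$ *basic vectors* $(\mathbf 1[g_i(j)=e,\ g_i(j')=e'])_{i\in[\ell]}$.

**Lemma 5.**

*(a) The signs $\chi_i$ are uniform and $\kappa$-wise independent.*

*(b) The vector $\chi$ is a linear combination of the patterns of its seed, with coefficients of total absolute value at most $k+1$.*

*(c) If a polynomial $g$ of degree at most two has $|g|\le\tau$ on all patterns of a seed, then $|g(\chi)|\le3k^2\tau$.*

*(d) Let $g$ be a multilinear polynomial of degree at most two in 8-wise independent uniform signs. If $\Pr[|g|>\tau]\le1/400$, then the squares of its coefficients sum to at most $2\tau^2$.*

### 4.2 Interaction matrices

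Put
$$\rho=q+\lceil t/\sqrt\ell\rceil,\qquad d=\lceil C_0\ln\ell\rceil,\qquad s=\lceil C_0\rho\ln\ell\rceil,\qquad r=2^{20}s.$$
Note that $k,p,q,d\lesssim1$ and $r=O(\sqrt\ell\ln\ell)$. We need matrices with few distinct columns whose signs cannot be matched on many common edges by matrices of rank $\rho$.

**Lemma 6.** *If $C_0$ is large enough, there exist, for $a\in[d]$, partitions $[\ell]=L_a\cup R_a$, maps $\pi_a:[\ell]\to[r]$, and matrices $W^a\in\{-1,1\}^{L_a\times R_a}$ whose column $j$ depends only on $\pi_a(j)$, with the following properties.*

*(i) Both sides have size at least $\ell/3$. Each of the $r$ groups $R_a\cap\pi_a^{-1}(e)$ has size between $\ell/(4r)$ and $\ell/r$.*

*(ii) Each ordered pair of distinct labels lies in $L_a\times R_a$ for at least $d/5$ indices $a$.*

*(iii) Let $\mathcal A\subseteq[d]$ have size at least $0.95d$, and let $B^a$, $a\in\mathcal A$, have rank at most $\rho$. Let $M$ be a set of edges such that $B^a_{ij}W^a_{ij}>0$ whenever $a\in\mathcal A$, $\{i,j\}\in M$ and $(i,j)\in L_a\times R_a$. Then $|M|\le s\ell$.*

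### 4.3 The examples

A *trial* consists of an index $a$, a mode (fine or coarse), and two seeds $\sigma,\sigma'$, all uniform and independent. We drop $a$ from the notation when it is fixed.

The *left patterns* $z$ are the patterns of $\sigma$ restricted to $L$. In fine mode, the *right patterns* $v$ are those of $\sigma'$ restricted to $R$. In coarse mode, label $j\in R$ instead reads coordinate $\pi(j)$ of a pattern of $\sigma'$. Fields, basic vectors and the vectors $\chi,\chi'$ of the two seeds are treated in the same way. The *test points* of the trial are the multilabels $u=(z,v)$, with fields $h=(h_L,h_R)$.

Over all trials there are at most $8dk^44^{kp}=e^{o(\ell)}$ test points. By Hoeffding's inequality, we can fix an *anchor* $y^0\in\mathcal Y$ that differs from each test point on between $1/4$ and $3/4$ of its $L$, and likewise of its $R$. Put
$$m(y)=\langle y^0,y\rangle,\qquad m_2(y)=m(y)^2/\ell.$$

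For now, an example is a function on $\mathcal Y$ together with its maximizer. Each test point $u=(z,v)$ contributes 31 examples.

**The plateau example.** Let $\hat h=9k^2\ell\,h_R/\|h_R\|_1$. The scaling factor lies in $[1,27k^2]$. The example is $(f_v,y^0)$, where
$$f_v(y)=-\frac4\ell\langle\hat h,v-y_R\rangle\big(d_H(y,y^0)-\eta\big)+\frac1\ell(y_L-y_L^0)^\top W(y_R-v).\tag{1}$$
This function vanishes on the whole subcube $y_R=v$, so the correct answer will have exponentially many close competitors. Since $\langle\hat h,v\rangle=9k^2\ell$, we have $f_v=Q+O_v$, where
$$Q(y)=-36k^2\big(d_H(y,y^0)-\eta\big)+\frac1\ell(y_L-y_L^0)^\top Wy_R,$$
$$O_v(y)=\frac4\ell\langle\hat h,y_R\rangle\big(d_H(y,y^0)-\eta\big)-\frac1\ell(y_L-y_L^0)^\top Wv.\tag{2}$$
The function $Q$ depends only on $a$, and $O_{-v}=-O_v$.

**The tie examples.** Let $\mu=m(u)/\ell\in[-1/2,1/2]$ and $\lambda_f=(f(y^0)-f(u))/(m(y^0)-m(u))$. Consider the five *ties* $(g;y^1,y^2)$ given by
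$$(m_2;\,y^0,-y^0),\qquad(m_2-(1+\mu)m;\,y^0,u),\qquad(m_2+(1-\mu)m;\,u,-y^0),$$
$$(f-\lambda_fm;\,y^0,u)\quad\text{for }f\in\{Q,f_v\}.$$
Each satisfies $g(y^1)=g(y^2)$, $m(y^1)-m(y^2)\ge\ell/2$ and $d_H(y^1,y^2)\ge\ell/4$.

The functions $m,m_2,Q,f_v$ have Lipschitz constants $\lesssim1$ for $d_H$, and hence $|\lambda_f|\lesssim1$. Fix $K\lesssim1$ such that every such $g$ has Lipschitz constant at most $K/8-2$. Define
$$\delta_{\pm y^0}(y)=d_H(y,\pm y^0),\qquad\delta_u(y)=\tfrac12\langle h,u-y\rangle,\qquad\Phi=-\frac K\ell\,\delta_{y^1}\delta_{y^2}.$$
Each tie contributes the six examples
$$(f+\eta m/\ell,\ y^1)\quad\text{and}\quad(f-\eta m/\ell,\ y^2),\qquad f\in\{\Phi,\ 2\Phi,\ \Phi+g\}.\tag{3}$$

**Lemma 7.** *There is a linear map $f\mapsto x(f)$ that sends the function of every example into the unit ball. One unit-norm predictor has margin at least $\eta/(\beta^{C_1}\ell)$ on all the resulting pairs $(x(f),y)$. The domain of the map contains $m$, $m_2$, each $Q$, and each function (2) with $v$ any real vector and $\hat h$ any combination of right basic vectors.*

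The distribution $\mathcal D$ draws a trial and then one of its examples uniformly. We set $\eta=\beta^{C_1}\gamma\ell$, which is at most $1/2$ when $C\ge C_1+1$. Thus $\mathcal D$ has margin $\gamma$.

### 4.4 Recovering the interactions from an accurate predictor

Fix a predictor with error at most $c\kappa^{-8}$, and let $M$ be its set of omitted edges. Its score at input $x(f)$ has the form $S_0+f'$, where $f\mapsto f'$ is linear. The functions $S_0$ and $f'$ are multilinear polynomials of degree at most two, with no monomial $y_iy_j$ for $\{i,j\}\in M$.

Call a trial *good* if the predictor has positive margin on all its examples. A trial has at most $124\kappa^8$ examples, so for small $c$ it is bad with probability at most $10^{-8}$. By Markov's inequality, there is a set $\mathcal A$ of at least $0.95d$ indices for which the conditional probability of a bad trial is at most $10^{-6}$ in each mode.

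**Lemma 8.** *After one positive rescaling of the predictor, every test point $u=(z,v)$ of every good trial satisfies*
$$\big|(S_0+f'-f)(u)-(S_0+f'-f)(y^0)\big|\lesssim\eta\qquad\text{for }f\in\{Q,f_v\}.$$

We keep this scaling. For $a\in\mathcal A$ and $(i,j)\in L\times R$, let $W'_{ij}/\ell$ be the coefficient of $y_iy_j$ in $S_0+Q'$, and put $D=W'-W$. On omitted edges, $D_{ij}=-W_{ij}$. Let $P$ be the orthogonal projection of $\mathbb R^R$ onto the vectors that are constant on groups, so that $WP=W$.

**Lemma 9.** *For $a\in\mathcal A$, we have $\|D\|_F^2\lesssim t^2$ and $\|DP\|_F^2\lesssim t\sqrt\ell$.*

This gives the first term of $N(\ell,\gamma)$. The second comes from the plateau examples, which force $D$ to be close to a matrix of low rank.

**Lemma 10.** *For $a\in\mathcal A$, we can write $D=D_1+D_2$ with $\operatorname{rank}D_1\le\rho$ and $\|D_2\|_F^2\lesssim t\sqrt\ell$.*

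By Lemma 6, such matrices cannot cancel the $W^a$ on many common edges, and Theorem 3 follows.

## 5 Conclusion

For binary labels, a margin within a polylogarithmic factor of the maximum does not guarantee an accurate sparse output graph. In the range of Corollary 4, the best choice of trees saves only $\tilde\Theta(\gamma\ell^{3/2})$ of the roughly $\ell/2$ trees that cover the complete graph. The result is asymptotic and worst-case, so it is compatible with the experiments of [1].

We have treated the 0/1 loss with fixed input features, no hidden labels, and a graph that does not vary with the input. We make no claim about the microlabel loss or the running time of inference. The margins between $1/(\ell\ln^C\ell)$ and $4/\ell$ also remain open.

---

# Supplementary Material

## Lemma 1

*Proof.* Let $y^{(i)}$ be $y$ with label $i$ flipped. Each edge is affected by two flips, so each block of $\sum_i(\phi(x,y)-\phi(x,y^{(i)}))$ has norm at most $4/\sqrt{|G|}$. The whole vector has norm at most 4. Its inner product with $\mathbf w$ is at least $\ell\,\Gamma(\mathbf w,x,y)$. $\square$

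## Theorem 2

*Proof.* Let $\mathbf w$ witness the margin. Put $g=\gamma\sqrt{|G|}$ and $t_0=\bar\gamma|G|/12$. Lemma 1 gives $g<3$ and $t_0\le\ell$.

Recall that $\lceil b/2\rceil$ spanning trees cover the complete graph on $b$ vertices. If $t_0^2<200$, then $\mathbf w$ itself satisfies the theorem for small $c$. Otherwise set
$$(a,b)=\begin{cases}(1,\ \lfloor t_0^2\rfloor)&\text{if }t_0^2<\ell,\\ (\lfloor t_0/\sqrt\ell\rfloor,\ \ell-\lfloor t_0/\sqrt\ell\rfloor)&\text{if }t_0^2\ge\ell.\end{cases}$$
Then $a^2b\le t_0^2$, $a\le\sqrt\ell$ and $ab=\Omega(N(\ell,\bar\gamma))$. By averaging, there are disjoint sets $A,B$ of sizes $a,b$ with
$$\sum_{i\in A,\,j\in B}\|\mathbf w_{ij}\|^2\le\omega:=ab/|G|.$$

*The new predictor.* For $(i,j)\in A\times B$, let the $\xi_{ij}$ be independent, equal to $3$ with probability $1/4$ and to $-1$ otherwise. Define
$$Z_{i,e}(y)=\sum_{j\in B}\xi_{ij}\mathbf w_{ij}(e,y_j),\qquad\Psi(y)=\sum_{i\in A}\sum_{e=\pm1}\|Z_{i,e}(y)\|^2.$$
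Multiply each $\mathbf w_{ij}$ on $A\times B$ by $1+\xi_{ij}$, and subtract $(a/g)\Psi(y)$ from $\sqrt{|G|}\,F$.

We have $\Psi(y)=\sum_{j,j'\in B}H_{(j,y_j),(j',y_{j'})}$ for a Gram matrix $H$ with $\|H\|_F\le\operatorname{tr}H\le9\omega$. The penalty can therefore be placed on the edges inside $B$ through the constant feature, with the diagonal terms placed one per edge along a cycle. Its weights have norm $O(a\omega/g)=O(g)$. The new predictor thus has norm $O(1)$.

*Its margin.* The reweighting changes $\sqrt{|G|}\,F$ by $\sum_{i\in A}\langle Z_{i,y_i}(y),\varphi(x)\rangle$. In absolute value this is at most
$$\sqrt{a\Psi(y)}\le g/4+(a/g)\Psi(y).$$
With the penalty included, no multilabel gains more than $g/4$. A multilabel with $\Psi(y)\le g^2/(8a)$ loses at most $g/2$. So the margin is at least $\gamma/4$, before normalization, whenever the correct multilabel satisfies this condition.

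Pinelis's inequality [13, Theorem 3.5] states that independent centered vectors $X_i$ in a Hilbert space, with $\|X_i\|\le b_i$, satisfy
$$\Pr\Big[\big\|\textstyle\sum_iX_i\big\|\ge\tau\Big]\le2\exp\Big(-\tau^2\big/\big(2\textstyle\sum_ib_i^2\big)\Big).$$
For fixed $y$, apply it to $(Z_{i,e}(y))_{i,e}$, for which $\sum b_i^2\le9\omega$. This gives
$$\Pr_\xi\Big[\Psi(y)>\frac{g^2}{8a}\Big]\le2\exp\Big(-\frac{\gamma^2|G|^2}{144a^2b}\Big)\le\frac\epsilon4.$$
Hence, with probability at least $3/4$ over $\xi$, the condition fails on at most an $\epsilon$ fraction of $\mathcal D$.

*Its edges.* By Hoeffding's inequality, the probability that some vertex of $A$ keeps more than $b/3$ edges to $B$ is at most $ae^{-b/72}<1/2$. Fix $\xi$ for which neither failure occurs. At least $2ab/3$ edges are then omitted.

If $t_0^2\ge\ell$, cover the edges inside $B$ by $\lceil b/2\rceil$ trees. Each vertex of $A$ has degree at most $a+b/3\le b/2$. Add these vertices one at a time, as leaves of every tree, so as to cover their edges to earlier vertices. If $t_0^2<\ell$, use $\lceil\ell/2\rceil$ trees. In both cases the count is at most $\ell/2+1-t_0/(2\sqrt\ell)$. $\square$

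## Lemma 5

*Proof.* (a) Take a nonempty set of at most $\kappa$ labels, and a label $i$ in it. The polynomial $g_i$ agrees with one of the others at no more than $(\kappa-1)^2<k$ points. So some seed bit is read by $i$ alone, and the product of the signs has mean zero.

(b) Let $I_j$ be the indicator vector of $\{i:n_i=j\}$. Both $2I_j-\mathbf 1$ and $\mathbf 1$ are patterns, and $\chi=\sum_{j=0}^k(-1)^jI_j$.

(c) For $S\subseteq\{0,\dots,k\}$, write
$$\tilde g(S)=g\Big(2\sum_{j\in S}I_j-\mathbf 1\Big)=b_\emptyset+\sum_{j\in S}b_j+\sum_{\substack{j,j'\in S\\ j<j'}}b_{jj'}.$$
We have $|\tilde g|\le\tau$ on all intervals, including the empty one. Thus $|b_\emptyset|\le\tau$ and $|b_j|\le2\tau$. Also $|b_{jj'}|\le4\tau$, because
$$b_{jj'}=\tilde g([j,j'])-\tilde g((j,j'])-\tilde g([j,j'))+\tilde g((j,j')).$$
Taking $S$ to be the even numbers, of which there are at most $k$, gives $|g(\chi)|\le(2k^2+1)\tau$.

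(d) The second and fourth moments of $g$ are the same as for independent signs. So $\mathbf Eg^2$ is the sum of the squared coefficients, and Bonami's lemma [14, Chapter 9] gives $\mathbf Eg^4\le81(\mathbf Eg^2)^2$. For $g\neq0$, the Paley–Zygmund inequality yields $\Pr[g^2>\mathbf Eg^2/2]\ge1/324$. Hence $\mathbf Eg^2\le2\tau^2$. $\square$

## Lemma 6

*Proof.* Choose the partitions and the maps uniformly and independently. Chernoff bounds and a union bound give (i) and (ii) with probability $1-o(1)$.

For a fixed set $S$ of $s$ labels, reveal the $ds$ values $\pi_a(j)$, $j\in S$, in order. Each repeats an earlier value of the same map with conditional probability at most $s/r=2^{-20}$. So at least $ds/10$ repetitions occur with probability at most $2^{ds}2^{-2ds}$. A union bound over at most $\ell^s$ sets lets us fix partitions and maps that satisfy (i), (ii) and
$$\sum_a\big(s-|\pi_a(S)|\big)\le ds/10\qquad\text{whenever }|S|=s.\tag{4}$$
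Now put $W^a_{ij}=X^a_{i,\pi_a(j)}$, where the $X^a_{i,e}$ are independent uniform signs.

Suppose that (iii) fails. Since $|M|>s\ell$, the graph $M$ has a subgraph of minimum degree at least $s$. Let $U$ be its vertex set and $u=|U|>s$. For each $i\in U$, choose a set $S_i\subseteq U$ of $s$ neighbors.

Let $Z_a$ count the distinct pairs $(i,\pi_a(j))$ with $i\in U\cap L_a$ and $j\in S_i\cap R_a$. By (ii) and (4), $\sum_aZ_a\ge dus/5-dus/10$. Since $Z_a\le us$, it follows that $\sum_{a\in\mathcal A}Z_a\ge dus/20$. Once $U$, the $S_i$, $\mathcal A$ and the signs of the $B^a$ on $U$ are fixed, the required agreements therefore have probability at most $2^{-dus/20}$.

Warren's theorem [15] states that $n_1$ real polynomials of degree at most two in $n_2\le n_1$ variables take at most $(8en_1/n_2)^{n_2}$ sign vectors without zeros. Pad the restriction of $B^a$ to a $u\times u$ matrix, and factor it through $\mathbb R^\rho$. A small perturbation of the factors removes the zero entries and preserves the other signs. With $n_1=u^2$ and $n_2=2\rho u$, there are at most $\ell^{4\rho u}$ sign matrices to consider for each $a$.

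The probability that (iii) fails is thus at most
$$\sum_{u>s}\ell^{u}\,\ell^{us}\,2^d\,\ell^{4\rho ud}\,2^{-dus/20}\le\sum_{u>s}2^{-dus/40}<1$$
when $C_0$ is large. $\square$

## Lemma 7

*Proof.* We first show that, in each example $(f,y)$, the value $f(y)$ exceeds all other values of $f$ by at least $\eta/2$.

*Plateau examples.* We have $2d_H(y_R,v)\le\langle\hat h,v-y_R\rangle\le18k^2\ell$ and $d_H(y^0_R,v)\ge\ell/12$. Therefore
$$2\eta/3\le f_v(y^0)\le72k^2\eta.\tag{5}$$
For $y\ne y^0$, we have $d_H(y,y^0)-\eta\ge d_H(y,y^0)/2$. The first term of (1) is then at most $-\frac4\ell d_H(y_R,v)\,d_H(y,y^0)$. The second is at most $\frac4\ell d_H(y_R,v)\,d_H(y,y^0)$. So $f_v(y)\le0$.

*Tie examples.* In (3), the stated multilabel beats the other member of $\{y^1,y^2\}$ by at least $\eta/2$. Any other $y$ is at some distance $j\ge1$ from the nearer member, and at distance at least $\ell/8$ from the farther one. Since $\delta_u(y)\ge d_H(y,u)$, we get $\Phi(y)\le-Kj/8$. By the choice of $K$, the value at $y$ is at least 1 below the value at the nearer member.

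*The encoding.* We work modulo constant functions. Call a multilinear polynomial of degree at most two *flat* if its linear coefficients are at most 2, and its quadratic coefficients at most $2/\ell$, in absolute value. Form a dictionary from:

1. the functions $m$ and $m_2$, and the function $(y_L-y^0_L)^\top Wy_R/\ell$ for each $a$;
2. the functions $\langle b,y\rangle$ and $\langle b,y\rangle m(y)/\ell$, for each $a$ and each of its $3q$ left, fine right and coarse right basic vectors $b$, extended by zeros;
3. the functions $r^{-1/2}\langle y_L-y_L^0,W_T\rangle$, for each $a$ and each group $T$, where $W_T$ is the common column of that group.

The functions in items 1 and 2 are flat, and their number is $\lesssim1$. Those in item 3 are $r^{-1/2}$ times flat functions, and their number is $dr$.

Substituting $d_H(y,\pm y^0)=(\ell\mp m(y))/2$ expresses the function of each example in this dictionary. The coefficients on items 1 and 2 are $\lesssim1$ in absolute value. The nonzero coefficients on item 3 are $-\sqrt r\sum_{j\in T}v_j/\ell$, for a single $a$. Their squares sum to at most 1, because $|T|\le\ell/r$. All these coefficient vectors thus have norm at most some $B_0\lesssim1$.

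For $f$ in the span of the dictionary, let $x(f)$ be its minimum-norm coefficient vector divided by $B_0$. This map is linear and has the stated domain.

*The predictor.* Spread each linear term of a flat function evenly over the $\ell-1$ edges at its label. This writes the function as a sum of edge tables whose entries are at most $7/\ell$ in absolute value, and whose total squared norm is at most 98. For each dictionary element, use its tables as the weights on its input coordinate.

The resulting predictor has norm $\lesssim1$, since item 3 contributes at most $98d$ to the squared norm. Its score at $x(f)$ is $f/(B_0\sqrt{2|G|})$ plus a term independent of $y$. Normalizing it proves the lemma. $\square$

## Lemma 8

*Proof.* For a tie in a good trial, write $\Delta f=f(y^1)-f(y^2)$. Correctness on the pair of examples (3) gives
$$|\Delta(S_0+f')|<\eta\,\Delta m'/\ell\qquad\text{for }f\in\{\Phi,2\Phi,\Phi+g\}.\tag{6}$$
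In particular $\Delta m'>0$, so $m'(-y^0)<m'(u)<m'(y^0)$. Rescale the predictor so that $m'(y^0)-m'(-y^0)=2\ell$. This scaling does not depend on the trial.

The right side of (6) is now at most $2\eta$. Combining its three cases gives
$$|\Delta g'|\le4\eta,\qquad|\Delta S_0|\le6\eta.$$

Put $A=m'(y^0)-m'(u)$. Take $\Delta g'$ for the first tie and subtract its values for the second and third. The terms in $m_2'$ cancel, leaving
$$(1+\mu)A-(1-\mu)(2\ell-A)=2\big(A-(1-\mu)\ell\big).$$
Hence $|A-(1-\mu)\ell|\le6\eta$.

For the last two ties, $\Delta f=\lambda_f(1-\mu)\ell$ and $|\Delta f'-\lambda_fA|\le4\eta$. Therefore
$$|\Delta(S_0+f'-f)|\le(10+6|\lambda_f|)\eta\lesssim\eta.\qquad\square$$

## Lemma 9

*Proof.* Let $g$ be $S_0+Q'-Q$ minus its value at $y^0$. Patterns are closed under negation, and
$$z^\top Dv=\frac\ell4\sum_{e,e'=\pm1}ee'\,g(ez,e'v).$$
By Lemma 8, $|z^\top Dv|\lesssim t$ at all test points of a good trial. Applying Lemma 5(b) on each side gives $|\chi^\top D\chi'|\lesssim t$ in every good trial.

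In fine mode, Lemma 5(d) now yields $\|D\|_F^2\lesssim t^2$. In coarse mode, it yields $\sum_T\|D\mathbf 1_T\|^2\lesssim t^2$, where $T$ ranges over the groups. Since $|T|\ge\ell/(4r)$, $r\lesssim\sqrt\ell$ and $t\le\ell$,
$$\|DP\|_F^2=\sum_T\frac{\|D\mathbf 1_T\|^2}{|T|}\lesssim\frac{t^2r}\ell\lesssim t\sqrt\ell.\qquad\square$$

## Lemma 10

*Proof.* We work in fine mode. Call $\sigma'$ *good* if, given $\sigma'$, the trial is bad with probability at most $1/400$. The seed $\sigma'$ fails to be good with probability at most $4\cdot10^{-4}$.

*Step 1: the score on a plateau.* For a right pattern $v$ of a good $\sigma'$, define the multilinear polynomial
$$e_v(z)=(S_0+f_v')(z,v)-(S_0+f_v')(y^0).$$
The plateau example of $v$ belongs to a good trial. So $e_v\le0$ on $\{-1,1\}^L$, and by multilinearity on $[-1,1]^L$.

Since $f_v(z,v)=0$, Lemma 8 and (5) give $|e_v(z)|\lesssim\eta$ on all left patterns of $\sigma$, for all but a $1/400$ fraction of the seeds $\sigma$. By Lemma 5(c) and (d), the coefficient vector of $e_v$ has norm $\lesssim\eta$.

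*Step 2: a common quadratic part.* Put $y=(z,v)$ and recall that $f'_{\pm v}=Q'\pm O_v'$. The average of $(S_0+f_v')(y)$ and $(S_0+f'_{-v})(-y)$ is the even-degree part of $S_0+Q'$ plus the degree-one part of $O'_v$, both evaluated at $y$. Hence
$$\tfrac12\big(e_v(z)+e_{-v}(-z)\big)=c_v+\langle\alpha_v,z\rangle+z^\top Hz.\tag{7}$$
Here $H$ is the symmetric zero-diagonal matrix of the quadratic part of $S_0+Q'$ within $L$. It does not depend on $v$ or $\sigma'$. By Step 1, (7) is nonpositive on $[-1,1]^L$, $\|H\|_F\lesssim\eta$, and $|c_v|\le\tau$ for a common $\tau\lesssim\eta$.

The vector $\alpha_v$ is $W'v/\ell$ plus the vector of degree-one coefficients of $O_v'$ on $L$. By (2) and $W=WP$, the latter is a fixed linear function of $(Pv,\hat h)$. So
$$\alpha_v=Jv+A_0\hat h,\qquad J=W'/\ell+A_1P,$$
for fixed linear maps $A_0,A_1$, where $\hat h$ ranges in a space of dimension at most $q$.

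Let $\Pi$ be the orthogonal projection of $\mathbb R^L$ whose kernel is the image of that space under $A_0$. Then $\operatorname{rank}(I-\Pi)\le q$. For $z\in[-1,1]^L$ with $\Pi z=z$, evaluating (7) at $\pm z$ gives $|\langle Jv,z\rangle|\le\tau-z^\top Hz$. In particular, the right side is nonnegative for all such $z$. By Lemma 5(b), every good $\sigma'$ satisfies
$$\langle J\chi',z\rangle\le(k+1)(\tau-z^\top Hz)\qquad\text{for all such }z.\tag{8}$$

*Step 3: a trace-norm bound.* Let $\Pi J=U\Sigma V^\top$ be a compact singular value decomposition. Draw $\sigma'$ uniformly, and independently draw a uniform $\xi\in\{-1,1\}^L$. Put
$$\zeta=UV^\top\chi'+(\Pi-UU^\top)\xi.$$
Then $\Pi\zeta=\zeta$, $\mathbf E\,\zeta\zeta^\top=\Pi$ and $\|\zeta\|^2\le\ell$. Moreover,
$$X:=\langle J\chi',\zeta\rangle=\chi'^\top V\Sigma V^\top\chi'\ge0.$$
By 4-wise independence, $\mathbf EX=\|\Pi J\|_*$ and $\mathbf EX^2\le(\operatorname{tr}\Sigma)^2+2\|\Sigma\|_F^2\le3(\mathbf EX)^2$.

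Each $\zeta_i$ is a linear form of norm at most 1 in $\kappa$-wise independent signs, so $\mathbf E\zeta_i^\kappa\le\kappa^{\kappa/2}$ by Khintchine's inequality. Let $\nu=\sqrt\kappa\,\ell^{2/\kappa}\lesssim1$. The event $\mathcal E=\{\|\zeta\|_\infty\le\nu\}$ then fails with probability at most $1/\ell$.

Apply (8) with $z=\zeta/\nu$, and use the nonnegativity of its right side when $\sigma'$ is not good. This gives
$$\mathbf E\big[X\,\mathbf 1_{\mathcal E}\mathbf 1_{\sigma'\text{ good}}\big]\le(k+1)\,\nu\;\mathbf E\big[\mathbf 1_{\mathcal E}\,(\tau-\zeta^\top H\zeta/\nu^2)\big].$$
By Cauchy–Schwarz, the left side is at least $\big(1-\sqrt{3(4\cdot10^{-4}+1/\ell)}\big)\mathbf EX\ge\mathbf EX/2$. For the right side, $\operatorname{tr}H=0$ gives
$$|\mathbf E\,\zeta^\top H\zeta|=|\operatorname{tr}(H(I-\Pi))|\le\sqrt q\,\|H\|_F.$$
The complement of $\mathcal E$ contributes at most $\ell\|H\|_F\Pr[\mathcal E^c]\le\|H\|_F$ to this expectation in absolute value. We conclude that $\|\Pi J\|_*\lesssim\eta$.

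*Step 4: the decomposition.* Since $W(I-P)=0$, we have $D(I-P)=\ell J(I-P)$. Thus
$$D=\ell(I-\Pi)J(I-P)+\ell\,\Pi J(I-P)+DP.$$
The first term has rank at most $q$, and the second has trace norm $\lesssim t$. Split off the largest $\rho_0=\lceil t/\sqrt\ell\rceil$ singular values of the second term. Each remaining singular value is at most its trace norm divided by $\rho_0$. The remainder therefore has squared Frobenius norm $\lesssim t^2/\rho_0\le t\sqrt\ell$.

Let $D_2$ be this remainder plus $DP$, and let $D_1=D-D_2$. Lemma 9 completes the proof. $\square$

## Theorem 3

*Proof.* By Lemma 7, $\mathcal D$ has margin $\gamma$. Section 4.4 places no restriction on degree-one terms, so it covers predictors with node scores.

By Lemma 6(ii), each omitted edge crosses $(L_a,R_a)$ for some $a\in\mathcal A$, and the corresponding entry of $D^a$ is $\pm1$. Lemma 9 gives
$$|M|\le\sum_{a\in\mathcal A}\|D^a\|_F^2\lesssim t^2.$$

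Now suppose that $t\ge\sqrt\ell$. Remove from $M$ each edge at which some $D_2^a$, $a\in\mathcal A$, has an entry of absolute value at least 1. By Lemma 10, the number removed is $\lesssim t\sqrt\ell$.

On every remaining edge that crosses $(L_a,R_a)$, the entry of $-D_1^a$ equals that of $W^a+D_2^a$, so it has the sign of $W^a$. By Lemma 6(iii), at most $s\ell\lesssim\ell+t\sqrt\ell\le2t\sqrt\ell$ edges remain.

In all cases, $|M|\lesssim\min\{t^2,t\sqrt\ell\}$. Since $t=\beta^{C_1}\gamma\ell^2$, this gives $|M|\le\beta^CN(\ell,\gamma)$ for large $C$. $\square$

## Corollary 4

*Proof.* A combination of $n$ trees omits at least $(\ell-1)(\ell/2-n)$ edges. If it meets the error threshold of Theorem 3, then
$$n\ge\ell/2-2\Lambda\gamma\ell^{3/2}.$$

For the first claim, let $\kappa$ be the largest even integer not exceeding $\log_2\ell$. Then $\ell^{1/\kappa}\le4$ and $c\kappa^{-8}\ge1/\ln^9\ell$. This gives the lower bound after enlarging $C$. The upper bound is Theorem 2 with $\epsilon\ge1/\ell$.

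For the second claim, fix an even $\kappa\ge\max(8,2C/\alpha)$ and put $\epsilon_\alpha=c\kappa^{-8}$. Then $2\Lambda\le\ell^\alpha$ for all large $\ell$. $\square$
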